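\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{standing}{Standing Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mc}{\mathcal}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bo}{\boldsymbol{\omega}}
\newcommand{\bO}{\boldsymbol{\Omega}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\nc}{\mathrm{N}}
\newcommand{\zer}{\mathrm{zer}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\oS}{\mathsf{S}}
\newcommand{\oD}{\mathsf{D}}
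\newcommand{\oK}{\mathsf{K}}
\newcommand{\oH}{\mathsf{H}}
\newcommand{\oR}{\mathsf{R}}
\newcommand{\oP}{\mathsf{P}}
\newcommand{\oQ}{\mathsf{Q}}
\newcommand{\oU}{\mathsf{U}}
\newcommand{\oV}{\mathsf{V}}

\begin{document}

\title{Projected-gradient algorithms in scalar Aggregative Games admit step sizes that grow with the population}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the aggregative structure of a game enlarges the step sizes for which the preconditioned forward-backward algorithm reaches a generalized Nash equilibrium. For an $\eta$-strongly monotone, $\ell$-Lipschitz pseudo-gradient, the known bound $2\eta/\ell^2$ ignores this structure. We show that, with $N$ agents and a scalar aggregate, the largest admissible step has order $\min\{1/\ell,\,N\eta/\ell^2\}$, for nonlinear costs and affine coupling constraints. Cocoercivity does not explain this gain. We derive it from a general result: for every strongly monotone Lipschitz mapping, the critical step of the projected-gradient method is determined, up to an absolute factor, by the numerical ranges of its Jacobians.
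\end{abstract}

\section{Introduction}

In an aggregative game, each agent is influenced by its competitors only through their average decision. Such games model electricity markets, vehicle charging and traffic, where the agents are many and share limited resources \cite{paccagnan}.

A basic method to compute their equilibria lets every agent take a projected-gradient step, after which a coordinator updates the prices of the resources. Building on the design of Yi and Pavel \cite{yi}, Belgioioso and Grammatico \cite{source} identified this method as a preconditioned forward-backward (pFB) splitting; see also \cite{condat,vu}. They proved convergence when an effective step size is below $2\eta/\ell^2$, where $\eta$ and $\ell$ are the strong monotonicity and Lipschitz constants of the pseudo-gradient. With such steps, the number of iterations scales as $\kappa^2$, with $\kappa:=\ell/\eta$.

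That proof extends to cocoercive pseudo-gradients \cite[\S III-B]{semi}. Beyond cocoercivity, the standard remedy is to change the algorithm, by adding a second forward step or a reflection \cite{semi,tseng,malitsky}. Methods of this type reduce $\kappa^2$ to $\kappa$, whereas for the plain gradient method $\kappa^2$ is tight over general games \cite{azizian,zhang}. Larger steps can be justified from the eigenvalues of the Jacobian, but only near an unconstrained equilibrium \cite{azizian}. None of these bounds uses the aggregative structure. Scalar aggregates are known to be special for best-reply dynamics \cite{kukushkin,jensen}, under order assumptions on the best replies that we do not make.

In this paper, we determine what the aggregative structure is worth for the algorithm in \cite{source}. If the aggregate has dimension at least two, the classical rotation example is aggregative, so nothing is gained in the worst case. If the aggregate is scalar, the largest admissible step has order
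\begin{equation*}
\min\left\{ 1/\ell,\ N\eta/\ell^2 \right\}
\end{equation*}
(Theorem \ref{th:agg}). Thus, the step grows linearly with the population, until it reaches the order allowed in convex optimization. For $N\ge\kappa$ and no coupling constraints, the unmodified algorithm needs $O(\kappa\log(\kappa/\varepsilon))$ iterations. The result extends to vector decisions whose costs are coupled component by component.

Our main technical contribution is a global convergence theorem in which cocoercivity is replaced by a weaker requirement: the numerical ranges of the Jacobians lie in a parabola (Theorem \ref{th:conv}). This requirement is also necessary, up to an absolute factor in the step (Theorem \ref{th:nec}). To our knowledge, these results are new. The proof borrows symmetric Zames--Falb multipliers \cite{zames}, exponential weights \cite{boczar}, an inequality of Zarantonello type \cite{zarantonello} and a reproducing formula of Calder\'on type \cite{calderon}. The new ingredient is Lemma \ref{lem:key}, which bounds the effect of the explicit forward step on all time scales at once. Our absolute constants are explicit but very conservative: they establish scaling laws and are not tuning rules.

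\subsection*{Basic notation}
We write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for the Euclidean inner product and norm, also for square-summable sequences. For matrices, $\norm{\cdot}$ is the spectral norm, and $\norm{x}_\Phi^2:=\ip{\Phi x}{x}$. The $e_i$ are the coordinate vectors, $\one$ is their sum, and $\col(\cdot)$ stacks vectors. Inequalities between vectors are componentwise.

\subsection*{Operator theoretic definitions}
For a closed convex set $S$, $\proj_S$ is the projection and $\nc_S$ the normal cone. A set-valued mapping is monotone if $\ip{u-v}{x-y}\ge0$ for all $(x,u)$, $(y,v)$ in its graph, and strictly monotone if the inequality is strict for $x\neq y$. A mapping $F$ is $\eta$-strongly monotone if $F-\eta\,\Id$ is monotone, and $\beta$-cocoercive if $\ip{F(x)-F(y)}{x-y}\ge\beta\norm{F(x)-F(y)}^2$ for all $x,y$. A Lipschitz mapping has a Jacobian $\nabla F$ almost everywhere. The set of zeros of $T$ is $\zer(T)$.

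\section{Generalized aggregative games}

\subsection{Mathematical formulation}
There are $N\ge2$ agents. Agent $i$ selects $x_i\in\Omega_i\subset\R^n$ to minimize
\begin{equation*}\textstyle
J_i(\bx)=f_i(x_i,\sigma(\bx)),\qquad \sigma(\bx):=\frac1N\sum_{j=1}^N x_j,
\end{equation*}
subject to the shared constraint $A\bx\le b$. Here $\bx:=\col(x_1,\dots,x_N)$, $A\in\R^{m\times nN}$, and $\bO:=\prod_i\Omega_i$. We allow $m=0$, in which case $\norm{A}:=0$. The game is \emph{scalar} if $n=1$. Its pseudo-gradient is $F:=\col(F_1,\dots,F_N)$, with $F_i:=\nabla_{x_i}J_i$.

\smallskip
\begin{standing}[Constraints]\label{as:sets}
Every $\Omega_i$ is nonempty, convex and compact, and $A\hat\bx<b$ for some $\hat\bx\in\bO$. \hfill$\square$
\end{standing}

\smallskip
\begin{standing}[Monotonicity]\label{as:mon}
On $\R^{nN}$, the mapping $F$ is well defined, $\ell$-Lipschitz and $\eta$-strongly monotone, with $\ell>0$ and $\eta\in[0,\ell]$. \hfill$\square$
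\end{standing}
\smallskip

The case $\eta=0$ is plain monotonicity. As in \cite[Lemma 1]{source}, the properties of $F$ are used on the whole space, not only on $\bO$.

\subsection{Variational equilibria and the pFB algorithm}
For $\bo=\col(\bx,\lambda)$, define
\begin{equation*}
\mc A(\bo):=\begin{bmatrix}F(\bx)\\ b\end{bmatrix},\quad
\mc B(\bo):=\begin{bmatrix}\nc_{\bO}(\bx)+A^\top\lambda\\ \nc_{\R^m_{\ge0}}(\lambda)-A\bx\end{bmatrix},
\end{equation*}
and $T:=\mc A+\mc B$. The mapping $\mc B$ is monotone. The set $\zer(T)$ is nonempty, and its primal components are the variational generalized Nash equilibria; there is only one such equilibrium if $F$ is strictly monotone \cite[Lemma 1, Prop.~1]{semi}.

Let $\alpha_i,\gamma>0$ and $\boldsymbol\alpha:=\diag(\alpha_1,\dots,\alpha_N)\otimes I_n$. We study \cite[Alg.~1]{source}, started in $\bO\times\R^m_{\ge0}$.

\begin{center}
\begin{minipage}{\columnwidth}
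\hrule\smallskip
\textit{Algorithm 1}: pFB
\smallskip\hrule
\begin{align*}
\bx^{k+1}&=\proj_{\bO}\big[\bx^k-\boldsymbol\alpha(F(\bx^k)+A^\top\lambda^k)\big]\\
\lambda^{k+1}&=\proj_{\R^m_{\ge0}}\big[\lambda^k+\gamma(2A\bx^{k+1}-A\bx^k-b)\big]
\end{align*}
\hrule
\end{minipage}
\end{center}

Its fixed points are the zeros of $T$, since the update is equivalent to
\begin{equation}\label{eq:incl}
\xi^{k+1}:=-\mc A(\bo^k)-\Phi(\bo^{k+1}-\bo^k)\in\mc B(\bo^{k+1}),
\end{equation}
where $\Phi:=\left[\begin{smallmatrix}\boldsymbol\alpha^{-1}&-A^\top\\-A&\gamma^{-1}I\end{smallmatrix}\right]$. We define the \emph{effective step} $\tau$ by
\begin{equation*}\textstyle
\tau^{-1}:=(\max_i\alpha_i)^{-1}-\gamma\norm{A}^2,
\end{equation*}
and always require the right-hand side to be positive. By the Schur complement,
\begin{equation}\label{eq:schur}
\Phi\succ0,\qquad \Phi\succeq\diag(\tau^{-1}I_{nN},0).
\end{equation}
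In these terms, \cite[Th.~1]{source} states that $\bo^k$ converges to a zero of $T$ if $\tau<2\eta/\ell^2$.

\section{The rotation index of the pseudo-gradient}

The following quantity takes the place of the cocoercivity constant.

\smallskip
\begin{definition}[Rotation index]
The rotation index $\chi\in[0,\infty]$ of a monotone Lipschitz mapping $F$ is the least constant such that, for almost every $\bx$, the matrix $G=\nabla F(\bx)$ satisfies
\begin{multline}\label{eq:chi}
(v^\top Gu-u^\top Gv)^2\\ \le\chi\,(u^\top Gu+v^\top Gv)(\norm u^2+\norm v^2)
\end{multline}
for all real vectors $u,v$. We set $\chi=\infty$ if there is no such constant. \hfill$\square$
\end{definition}
\smallskip

Equivalently, the numerical range of $G$ lies in the parabola $(\mathrm{Im}\,\zeta)^2\le\chi\,\mathrm{Re}\,\zeta$. Both sides of \eqref{eq:chi} are unchanged when $u+\mathrm iv$ is multiplied by a complex number of modulus one. We call this a \emph{change of phase}.

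Gradients of convex functions have $\chi=0$. If $F$ is $\beta$-cocoercive, then $\chi\le1/\beta$ by the Cauchy--Schwarz inequality; in particular, $\chi\le\ell^2/\eta$. Scalar games satisfy a bound that improves with $N$.

\smallskip
\begin{lemma}\label{lem:agg}
Let $n=1$.
\begin{enumerate}[(i)]
\item If $\eta>0$, then $\chi\le20\,\ell+32\,\ell^2/(N\eta)$.
\item If every $F_i$ is nondecreasing in $x_i$ when the aggregate is held fixed, then $\chi\le20\,\ell$, even for $\eta=0$. \hfill$\square$
\end{enumerate}
\end{lemma}
\smallskip

\begin{proof}
Since $F_i$ depends only on $x_i$ and $\sigma(\bx)$, the off-diagonal entries in each row of $G=\nabla F(\bx)$ are equal. Hence $G=D+c\one^\top$, with $D=\diag(d_1,\dots,d_N)$. For $j\ne i$,
\begin{equation*}
d_i=e_i^\top G(e_i-e_j)\le\bar d:=\sqrt2\,\ell .
\end{equation*}
The vector $h=e_i-\frac1{N-1}\sum_{j\ne i}e_j$ is orthogonal to $\one$, so $0\le h^\top Gh=h^\top Dh\le d_i+\bar d/(N-1)$. Thus $d_i\ge-\epsilon$, where $\epsilon:=\bar d/(N-1)$ in case (i) and $\epsilon:=0$ in case (ii). It follows that $d_i^2\le(\bar d-\epsilon)d_i+\bar d\epsilon$.

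After a change of phase, we may assume $\one^\top u=0$. Then $Gu=Du$, and
\begin{equation*}
\norm{Gu}^2\le\bar d\,u^\top Gu+\bar d\epsilon\norm u^2 .
\end{equation*}
The last term vanishes in case (ii), and is at most $\frac{4\ell^2}{N\eta}u^\top Gu$ in case (i). The symmetric part $G_{\rm s}$ of $G$ satisfies $0\preceq G_{\rm s}\preceq\ell I$, hence $\norm{G_{\rm s}u}^2\le\ell\,u^\top Gu$. Finally,
\begin{align*}
(v^\top Gu-u^\top Gv)^2&=4\big(v^\top(G-G_{\rm s})u\big)^2\\
&\le8\big(\norm{Gu}^2+\norm{G_{\rm s}u}^2\big)\norm v^2,
\end{align*}
and $8(1+\sqrt2)<20$.
\end{proof}
\smallskip

The cocoercivity constant enjoys no such improvement. To build examples, we note that for $n=1$ any continuous $F_i=\phi_i(x_i,\sigma)$ comes from an aggregative cost, namely $f_i=\int_0^{x_i}\phi_i(t,\sigma+(t-x_i)/N)\,dt$.

\smallskip
\begin{example}\label{ex}
Let $N$ be even, $F_i=\sigma$ for $i\le N/2$, and $F_i=x_i/2-\sin\sigma$ for $i>N/2$. If the two halves of a vector $h$ have means $h'$ and $h''$, and $\theta:=1-\cos\sigma\in[0,2]$, then
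\begin{equation*}\textstyle
h^\top\nabla F\,h\ge\frac N4\big(h'^2+\theta h'h''+\theta h''^2\big)\ge0 .
\end{equation*}
So $F$ is monotone, and Lemma \ref{lem:agg}(ii) applies. However, for $G=\nabla F(0)$ and $h=\col(0,\one)$, we have $h^\top Gh=0$ and $\norm{Gh}=\norm h/2$. Hence $F$ is not cocoercive, and the cocoercivity constant of $F+\eta\,\Id$ is at most $4\eta$, whatever $N$ is. \hfill$\square$
\end{example}

\section{Admissible step sizes of the preconditioned Forward-Backward splitting}

\subsection{The rotation index determines the critical step}
The two theorems of this subsection do not use the aggregative structure.

\smallskip
\begin{theorem}[Convergence without cocoercivity]\label{th:conv}
Let $\tau(\ell+\chi)\le10^{-6}$. Then Algorithm 1 has the following properties.
\begin{enumerate}[(i)]
\item The sequence $(\bo^k)$ is bounded and its cluster points lie in $\zer(T)$. In particular, $(\bx^k)$ converges to the variational equilibrium if $F$ is strictly monotone.
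\item If $\eta>0$, then $(\bo^k)$ converges to some $\col(\bx^*,\lambda^*)\in\zer(T)$.
\item If $\eta>0$, $m=0$ and $\alpha_i=\alpha$ for all $i$, then
\begin{equation*}
\norm{\bx^k-\bx^*}\le\frac6{\alpha\eta}\Big(1+\frac{\alpha\eta}4\Big)^{-k}\norm{\bx^0-\bx^*}.
\end{equation*}
This holds for any mapping $F$ as in Assumption \ref{as:mon} and any nonempty compact convex set $\bO$. \hfill$\square$
\end{enumerate}
\end{theorem}
\smallskip

\begin{proof}
The proof occupies Section \ref{sec:conv}.
\end{proof}
\smallskip

For the converse, call $\alpha>0$ \emph{safe} for $F$ if the iteration $\bx^{k+1}=\proj_{S}[\bx^k-\alpha(F(\bx^k)-c)]$ converges for every compact convex set $S$, every constant vector $c$ and every $\bx^0\in S$.

\smallskip
\begin{theorem}[Critical step of a given mapping]\label{th:nec}
Let $F$ be strongly monotone, with least Lipschitz constant $\ell$. Every $\alpha\le10^{-6}/(\ell+\chi)$ is safe for $F$, and no $\alpha>8/(\ell+\chi)$ is. \hfill$\square$
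\end{theorem}
\smallskip

\begin{proof}
The first claim is Theorem \ref{th:conv}(iii). Now let $\alpha$ be safe, let $G=\nabla F(\bar\bx)$ exist, and let $G_V$ be the compression of $G$ to a subspace $V$. We claim that $M:=I-\alpha G_V$ has spectral radius at most one.

Suppose not. Choose $\vartheta>1$ below the spectral radius and different from the moduli of the eigenvalues. Split $y=y_++y_-$ along the invariant subspaces with eigenvalues of modulus above and below $\vartheta$. With adapted Euclidean norms on these subspaces, $Q(y):=|y_+|^2-|y_-|^2$ makes $Q(My)-\vartheta^2Q(y)$ positive definite.

Take $c=F(\bar\bx)$, and let $S$ be a small ball of $\bar\bx+V$ centered at $\bar\bx$. By strong monotonicity, $\bar\bx$ is the only fixed point. In the coordinate $y=\bx-\bar\bx$, one iteration is a map $y\mapsto y'=My+o(\norm y)$ followed by a radial projection. For a small enough ball, $Q(y')\ge\vartheta^2Q(y)$. So, if $Q(y^0)>0$, then $Q(y^k)$ stays positive and increases whenever the radial projection is inactive. This rules out $y^k\to0$ and proves the claim.

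When $V$ is a line, the claim gives $u^\top Gu\le2/\alpha$ for unit vectors $u$. When $V$ has an orthonormal basis $(u,v)$, put $q_1:=u^\top Gu$, $q_2:=v^\top Gv$ and $\varpi:=(v^\top Gu-u^\top Gv)/2$. Monotonicity gives $\det G_V\ge\varpi^2$, so
\begin{equation*}
1\ge\det M\ge1-\alpha(q_1+q_2)+\alpha^2\varpi^2 .
\end{equation*}
Hence $\varpi^2\le(q_1+q_2)/\alpha\le4/\alpha^2$. The symmetric and skew parts of $G$ therefore have norm at most $2/\alpha$, and $\ell\le4/\alpha$.

By a change of phase, it suffices to check \eqref{eq:chi} on orthogonal pairs $(su,s'v)$. For these,
\begin{equation*}
4s^2s'^2\varpi^2\le\tfrac4\alpha(s^2q_1+s'^2q_2)(s^2+s'^2).
\end{equation*}
Thus $\chi\le4/\alpha$, and $\alpha(\ell+\chi)\le8$.
\end{proof}

\smallskip
\begin{remark}[Areas instead of lengths]
Cocoercivity prevents the forward step from expanding lengths. The proof above bounds $\chi$ from the weaker property that its planar compressions do not expand areas. In this respect, Theorem \ref{th:conv} resembles the Bendixson criteria for differential equations \cite{li}, whose proofs are different. \hfill$\square$
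\end{remark}

\subsection{In scalar games, the step grows with the population}
Fix $N$, $n$ and $0<\eta\le\ell$. Let $\tau^*$ be the supremum of the $\bar\tau$ such that Algorithm 1 converges for all games with these parameters, all initial points and all step sizes with $\tau\le\bar\tau$.

\smallskip
\begin{theorem}[Critical step of scalar games]\label{th:agg}
If $n=1$, then
\begin{equation*}
10^{-8}\,\tau_N\le\tau^*\le2\,\tau_N,\qquad \tau_N:=\min\Big\{\frac1\ell,\frac{N\eta}{\ell^2}\Big\}.
\end{equation*}
The upper bound holds already for quadratic costs, box constraints and $m=0$. \hfill$\square$
\end{theorem}
\smallskip

\begin{proof}
Lemma \ref{lem:agg}(i) gives $\ell+\chi\le53/\tau_N$, so the lower bound follows from Theorem \ref{th:conv}(ii).

For the upper bound, let $m=0$, $\alpha_i=\alpha$ and $\bO=[-1,1]^N$. In both games below, the origin is the only equilibrium. The projection is the identity near the origin and sends no other point to it. Hence convergence fails if the forward step does not decrease norms on some nonzero subspace that is invariant under both the forward step and the projection. For $F=\ell\,\Id$, this happens when $\alpha\ge2/\ell$.

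Next, let $F=\eta\,\Id+(\ell-\eta)G_0$, where
\begin{equation*}
(G_0\bx)_1=\frac{N\sigma-x_1}{N-1},\quad (G_0\bx)_i=x_i-\frac{N\sigma}{N-1}\quad(i\ge2).
\end{equation*}
On the plane $V=\{x_2=\dots=x_N\}$, the matrix $G_0$ is a quarter turn scaled by $1/\sqrt{N-1}$. On $V^\perp$, it is the identity. So Assumption \ref{as:mon} holds. The projection preserves $V$, and on $V$ the forward step multiplies squared norms by
\begin{equation*}
1-2\alpha\eta+\alpha^2\Big(\eta^2+\frac{(\ell-\eta)^2}{N-1}\Big)\ge1-2\alpha\eta+\frac{\alpha^2\ell^2}N .
\end{equation*}
This is at least one when $\alpha\ge2N\eta/\ell^2$.
\end{proof}

\smallskip
\begin{remark}[Iteration count]
Let $n=1$, $m=0$ and $\alpha_i=\alpha=10^{-8}\tau_N$. By Theorem \ref{th:conv}(iii), the error is reduced by a factor $\varepsilon\le1/2$ within
\begin{equation*}
O\big((\kappa+\kappa^2/N)\log(\kappa/\varepsilon)\big)
\end{equation*}
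iterations. No common fixed step that works for the whole class improves the order of the first factor. Indeed, such a step is at most $2\tau_N$, and for $F=\eta\,\Id$ the error is multiplied by $|1-\alpha\eta|$ at each iteration. \hfill$\square$
\end{remark}

\smallskip
\begin{remark}[Vector aggregates]
For $n\ge2$, the classical rotation example shows that $\tau^*=2\eta/\ell^2$ for every $N$. Let $E:=e_1e_2^\top-e_2e_1^\top$, $\Omega_i=[-1,1]^n$ and
\begin{equation*}
J_i=\tfrac\eta2\norm{x_i}^2+\tfrac{\sqrt{\ell^2-\eta^2}}{N-1}\,x_i^\top E(N\sigma-x_i).
\end{equation*}
Then $F-\eta\,\Id$ is skew, with norm $\sqrt{\ell^2-\eta^2}$. On $\{x_1=\dots=x_N\in\mathrm{span}(e_1,e_2)\}$, the forward step multiplies squared norms by $1-2\alpha\eta+\alpha^2\ell^2$, and the preceding argument applies. \hfill$\square$
\end{remark}
\smallskip

The gain survives for vector decisions if each component, for instance a time slot or a road, has its own aggregate. The constraints may couple the components arbitrarily.

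\smallskip
\begin{corollary}[Componentwise coupling]
Suppose that
\begin{equation*}\textstyle
J_i(\bx)=g_i(x_i)+\sum_{r=1}^n f_{i,r}(x_{i,r},\sigma_r(\bx)),
\end{equation*}
where each $g_i$ is convex with $\ell$-Lipschitz gradient, and each of the $n$ scalar games $(f_{i,r})_{i=1}^N$ satisfies Assumption \ref{as:mon} with constants $\ell$ and $\eta>0$. Then Algorithm 1 converges for $\tau\le10^{-8}\tau_N$. \hfill$\square$
\end{corollary}
\smallskip

\begin{proof}
By the Cauchy--Schwarz inequality, \eqref{eq:chi} is preserved under direct sums. It is also preserved when a symmetric positive semidefinite matrix is added. So $F$ obeys the bound in Lemma \ref{lem:agg}(i). It is $2\ell$-Lipschitz, and $2\ell+\chi\le54/\tau_N$.
\end{proof}
\smallskip

Lemma \ref{lem:agg}(ii) and Theorem \ref{th:conv}(i) also cover games, such as Example \ref{ex}, for which cocoercivity certifies no step size at all.

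\smallskip
\begin{corollary}[Merely monotone games]
Let $n=1$, and let every $F_i$ be nondecreasing in $x_i$ at fixed aggregate. If $\tau\le10^{-8}/\ell$, then the distance from $\bo^k$ to $\zer(T)$ tends to zero, even for $\eta=0$. \hfill$\square$
\end{corollary}

\section{Convergence Analysis}\label{sec:conv}

Let $L:=\ell+\chi<\infty$. In \eqref{eq:incl}, $F$ is evaluated one step earlier than $\mc B$, and the task is to bound the effect of this delay. We first compare $F$ with a single averaged Jacobian on a cloud of points. We then apply this comparison to time windows of every length.

\subsection{A local estimate}
Fix a bounded countable family of points $a_j$. For summable weights $q$, write $a[q]:=\sum_jq_ja_j$ and $F[q]:=\sum_jq_jF(a_j)$. Let $\delta_{ij}:=\ip{F(a_i)-F(a_j)}{a_i-a_j}\ge0$. For probability weights $p$, define
\begin{align*}
\cov(p)&:=\textstyle\frac12\sum_{i,j}p_ip_j\delta_{ij}\\
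&\phantom{:}=\textstyle\sum_jp_j\ip{F(a_j)}{a_j}-\ip{F[p]}{a[p]}.
\end{align*}
We call $u$ a \emph{variation} of $p$ if $\sum_ju_j=0$ and $|u_j|\le p_j$ for all $j$.

\smallskip
\begin{lemma}\label{lem:local}
Let $u,v$ be variations of $p$, and $\Gamma:=\cov(p)$. Then
\begin{equation}\label{eq:loc1}
\norm{F[u]}\le\ell\norm{a[u]}+\sqrt{8\ell\Gamma},
\end{equation}
and
\begin{multline}\label{eq:loc2}
\big|\ip{F[u]}{a[v]}-\ip{F[v]}{a[u]}\big|\\
\le14\sqrt{L\Gamma}\,\big(\norm{a[u]}^2+\norm{a[v]}^2\big)^{1/2}.
\end{multline}
\end{lemma}
\smallskip

\begin{proof}
The matrices that satisfy \eqref{eq:chi} form a closed convex set. Mollification therefore preserves \eqref{eq:chi}, as well as monotonicity and the Lipschitz bound. It approximates $F$ uniformly, so we may assume that $F$ is smooth.

For probability weights $q$ and any point $z$, expanding $\sum_jq_j\ip{F(a_j)-F(z)}{a_j-z}\ge0$ gives
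\begin{equation}\label{eq:test}
\ip{F(z)-F[q]}{a[q]-z}\le\cov(q).
\end{equation}
Let $d:=F(a[q])-F[q]$ and take $z=a[q]-d/(2\ell)$. Since $\norm{F(z)-F(a[q])}\le\norm d/2$, we obtain the Zarantonello-type bound
\begin{equation}\label{eq:zar}
\norm{F(a[q])-F[q]}^2\le4\ell\,\cov(q).
\end{equation}
Every variation $h$ of $p$ satisfies
\begin{align}
&\textstyle|\ip{F[h]}{a[h]}|=\frac12\big|\sum_{i,j}h_ih_j\delta_{ij}\big|\le\Gamma,\label{eq:var1}\\
&\textstyle\cov(p+h)+\cov(p-h)\nonumber\\
&\textstyle\qquad\qquad=2\Gamma+\sum_{i,j}h_ih_j\delta_{ij}\le4\Gamma.\label{eq:var2}
\end{align}
Put $\Delta(h):=F(a[p+h])-F(a[p-h])$. By \eqref{eq:zar} and \eqref{eq:var2},
\begin{equation}\label{eq:Delta}
\norm{\Delta(h)-2F[h]}\le2\sqrt{8\ell\Gamma}.
\end{equation}
With $h=u$, this proves \eqref{eq:loc1}.

Let $G$ be the mean of $\nabla F(a[p+su+s'v])$ over $(s,s')\in[-\frac13,\frac13]^2$. It satisfies \eqref{eq:chi}. Let $h:=\frac13u+s'v$, and let $\mathbb E$ denote the mean over $s'\in[-\frac13,\frac13]$. Integrating in $s$ and using the symmetry $s'\mapsto-s'$, we find
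\begin{equation*}
\mathbb E\,\Delta(h)=\tfrac23\,Ga[u],\qquad \mathbb E\,F[h]=\tfrac13F[u].
\end{equation*}
Hence \eqref{eq:Delta} yields
\begin{equation}\label{eq:G1}
\norm{Ga[u]-F[u]}\le\sqrt{72\,\ell\Gamma}.
\end{equation}

The weights $h+\frac13u$ are again a variation of $p$. Apply \eqref{eq:test} with $q=p\pm(h+\frac13u)$ and $z=a[p\pm h]$, and add the two inequalities. By \eqref{eq:var2},
\begin{equation*}
\tfrac13\ip{\Delta(h)-2F[h+\tfrac13u]}{a[u]}\le4\Gamma .
\end{equation*}
Taking the mean and using \eqref{eq:var1}, we get
\begin{equation}\label{eq:G2}
\ip{Ga[u]}{a[u]}\le2\ip{F[u]}{a[u]}+18\Gamma\le20\,\Gamma .
\end{equation}
By symmetry, \eqref{eq:G1} and \eqref{eq:G2} also hold for $v$, with the same $G$. In \eqref{eq:loc2}, replace $F[u]$, $F[v]$ by $Ga[u]$, $Ga[v]$ and apply \eqref{eq:chi}. This gives \eqref{eq:loc2} with the factor
\begin{equation*}
\sqrt{40\chi\Gamma}+12\sqrt{\ell\Gamma}\le\sqrt{184\,L\Gamma}
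\end{equation*}
in place of $14\sqrt{L\Gamma}$.
\end{proof}

\subsection{A multiplier inequality}
Fix parameters $\rho$ and $\mu$ such that
\begin{equation}\label{eq:par}
\rho\in[\tfrac12,2],\qquad\mu>0,\qquad(\rho-1)^2\le\rho\mu .
\end{equation}
On square-summable sequences indexed by $\Z$, let $(\oS y)_k:=y_{k+1}$ and
\begin{equation*}
\oD:=\oS-1,\qquad\oK:=\mu+\oD^*\oD,\qquad\oH:=\oK^{1/2}.
\end{equation*}
The spectrum of $\oK$ is $[\mu,\mu+4]$. For $t>0$, define $\oR_t:=(1+t\oK)^{-1}$ and
\begin{equation*}
\oP_t:=\tfrac12(\oR_t+\oR_t^2),\qquad\oU_t:=\tfrac12(\oR_t-\oR_t^2).
\end{equation*}
These are commuting scalar convolutions, self-adjoint except for $\oS$ and $\oD$. With the measure $d\varrho:=\frac{64}\pi t^{-3/2}dt$ on $(0,\infty)$, we have
\begin{equation}\label{eq:int}
\begin{gathered}
\textstyle\int\oU_t^2\,d\varrho=\oH,\qquad\int(1-\oP_t^2)\,d\varrho=119\,\oH,\\
\textstyle\int(t^{-1}+\oK)\,\oU_t^2\,d\varrho=6\,\oH^3 .
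\end{gathered}
\end{equation}
Indeed, the substitution $s=t\oK$ reduces \eqref{eq:int} to the Beta integrals
\begin{equation*}
\int_0^\infty\!\frac{s^{1/2}ds}{(1+s)^4}=\frac\pi{16},\qquad\int_0^\infty\!\frac{s^{-1/2}ds}{(1+s)^3}=\frac{3\pi}8,
\end{equation*}
and $\int_0^\infty(1-(1+s)^{-j})s^{-3/2}ds=\frac{3\pi}2,\frac{15\pi}8,\frac{35\pi}{16}$ for $j=2,3,4$.

For a convolution $(\oQ y)_k=\sum_j\oQ(j)y_{k+j}$, put $\widehat\oQ:=\sum_j\oQ(j)\rho^j$. Let $\nu:=\mu+1/t$, and define $r\in(0,1)$ by $r+r^{-1}=2+\nu$. The kernel $\oR_t(j)$ is a positive multiple of $r^{|j|}$. By \eqref{eq:par}, we have $r<\rho<1/r$ and
\begin{equation*}
\widehat\oR_t=\big(1+t(\mu+2-\rho-\rho^{-1})\big)^{-1}\in(0,1].
\end{equation*}
Consequently,
\begin{equation}\label{eq:domU}
|\oU_t(j)|\le\oP_t(j),\qquad0\le\widehat\oU_t\le1-\widehat\oP_t .
\end{equation}
If $\nu\le2$, then $(r^{-1}-1)^2=\nu/r\le4\nu$, so $|(\oD\oR_t)(j)|\le2\sqrt\nu\,\oR_t(j)$. Convolving with $\oR_t$ gives the same bound for $\oR_t^2$. Moreover, $|\widehat\oD|=|\rho-1|\le2\sqrt\nu$. Thus, for $\nu\le2$, the filter $\oV_t:=\oD\oU_t/(2\sqrt\nu)$ satisfies
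\begin{equation}\label{eq:domV}
|\oV_t(j)|\le\oP_t(j),\qquad|\widehat\oV_t|\le1-\widehat\oP_t .
\end{equation}

Now take any point $\bx^*$ and any bounded sequence $(\bx^k)_{k\ge1}$. Set $y_k=\varphi_k=0$ for $k\le0$ and, for $k\ge1$,
\begin{equation}\label{eq:seq}
y_k:=\rho^k(\bx^k-\bx^*),\quad\varphi_k:=\rho^k(F(\bx^k)-F(\bx^*)).
\end{equation}
Assume that $y$, and hence $\varphi$, is square summable.

For each $k\in\Z$, the \emph{cloud at time $k$} is indexed by $\Z\cup\{*\}$. Its point $a_j$ is $\bx^{k+j}$ if $j\in\Z$ and $k+j\ge1$, and is $\bx^*$ otherwise. We give it the probability weights
\begin{equation*}
p_j:=\oP_t(j)\rho^j,\qquad p_*:=1-\widehat\oP_t,
\end{equation*}
and denote the resulting $\cov(p)$ by $\Gamma_{k,t}$. Finally, let $C_t:=\sum_k\rho^{2k}\Gamma_{k,t}\ge0$.

\smallskip
\begin{lemma}\label{lem:pos}
We have $\int C_t\,d\varrho\le119\,\ip\varphi{\oH y}$. In particular, $\ip\varphi{\oH y}\ge0$. The latter remains true if the pairs $(\bx^k,F(\bx^k))$, $(\bx^*,F(\bx^*))$ are replaced by any bounded family in the graph of a monotone mapping, provided that both weighted sequences are square summable. \hfill$\square$
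\end{lemma}
\smallskip

\begin{proof}
Since $\cov$ is invariant under translations of the points and of the values,
\begin{equation*}\textstyle
\rho^{2k}\Gamma_{k,t}=\sum_j\oP_t(j)\rho^{-j}\ip{\varphi_{k+j}}{y_{k+j}}-\ip{(\oP_t\varphi)_k}{(\oP_ty)_k}.
\end{equation*}
Sum over $k$. The kernel of $\oP_t$ is even, $\widehat\oP_t\le1$ and $\ip\varphi y\ge0$, so
\begin{equation*}
C_t=\widehat\oP_t\ip\varphi y-\ip\varphi{\oP_t^2y}\le\ip\varphi{(1-\oP_t^2)y}.
\end{equation*}
It remains to integrate by \eqref{eq:int}. Only monotonicity was used.
\end{proof}

\smallskip
\begin{lemma}\label{lem:key}
Let $\mc D:=\ip\varphi{\oH y}$ and $\mc E:=\ip y{\oH^3y}$. Then
\begin{equation}\label{eq:key}
|\ip\varphi{\oH\oD y}|\le\tfrac12\mc D+\tfrac{10^6}8\,L\,\mc E .
\end{equation}
\end{lemma}
\smallskip

\begin{proof}
Define
\begin{align*}
I_t&:=\ip{\oU_t\varphi}{\oD\oU_ty},\\
Y_t^2&:=\nu\norm{\oU_ty}^2+\norm{\oD\oU_ty}^2=\ip y{(t^{-1}+\oK)\oU_t^2y}.
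\end{align*}
We claim that
\begin{equation}\label{eq:scale}
|I_t|\le18\sqrt{LC_t}\;Y_t+\tfrac12LY_t^2 .
\end{equation}
By \eqref{eq:domU}, the weights $u_j:=\oU_t(j)\rho^j$, $u_*:=-\widehat\oU_t$ are a variation of $p$. On the cloud at time $k$,
\begin{equation*}
\rho^ka[u]=(\oU_ty)_k,\qquad\rho^kF[u]=(\oU_t\varphi)_k .
\end{equation*}
Multiplying \eqref{eq:loc1} by $\rho^k$ and taking the norm over $k$ gives
\begin{equation}\label{eq:Uphi}
\norm{\oU_t\varphi}\le\ell\norm{\oU_ty}+\sqrt{8\ell C_t}.
\end{equation}
If $\nu>2$, then $\norm{\oU_ty}\norm{\oD\oU_ty}\le Y_t^2/2$, and \eqref{eq:scale} follows from \eqref{eq:Uphi}.

Let $\nu\le2$. By \eqref{eq:domV}, the filter $\oV_t$ defines a second variation $v$ in the same way. Since $\oD+\oD^*=-\oD^*\oD$,
\begin{multline*}
I_t=\sqrt\nu\,\big(\ip{\oU_t\varphi}{\oV_ty}-\ip{\oV_t\varphi}{\oU_ty}\big)\\
-\tfrac12\ip{\oD\oU_t\varphi}{\oD\oU_ty}.
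\end{multline*}
Multiply \eqref{eq:loc2} by $\rho^{2k}$, sum over $k$ and apply the Cauchy--Schwarz inequality. This bounds the modulus of the first term by $14\sqrt{LC_t}\,Y_t$. Inequality \eqref{eq:Uphi} also holds for $\oV_t$, whence $\norm{\oD\oU_t\varphi}\le\ell Y_t+8\sqrt{\ell C_t}$. So the modulus of the second term is at most $\frac12\ell Y_t^2+4\sqrt{\ell C_t}\,Y_t$. This proves \eqref{eq:scale}.

By \eqref{eq:int}, $\int I_t\,d\varrho=\ip\varphi{\oH\oD y}$ and $\int Y_t^2d\varrho=6\mc E$. Integrating \eqref{eq:scale} and using Lemma \ref{lem:pos}, we obtain
\begin{align*}
|\ip\varphi{\oH\oD y}|&\le18\sqrt{714\,L\,\mc D\,\mc E}+3L\mc E\\
&\le\tfrac12\mc D+(162\cdot714+3)L\mc E,
\end{align*}
and $162\cdot714+3=115671<10^6/8$.
\end{proof}

\subsection{Proof of Theorem \ref{th:conv}}

\textit{Boundedness.}
Let $\hat\bo:=\col(\hat\bx,0)$, so that $\col(0,-A\hat\bx)\in\mc B(\hat\bo)$. By \eqref{eq:incl} and the monotonicity of $\mc B$,
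\begin{multline*}
\tfrac12\norm{\bo^{k+1}-\hat\bo}_\Phi^2-\tfrac12\norm{\bo^k-\hat\bo}_\Phi^2\\
\le-\ip{F(\bx^k)}{\bx^{k+1}-\hat\bx}-\ip{b-A\hat\bx}{\lambda^{k+1}}.
\end{multline*}
By Assumption \ref{as:sets}, the right-hand side is negative whenever $\norm{\lambda^{k+1}}$ exceeds a fixed constant. Hence $(\bo^k)$ is bounded, and so is $(\xi^k)$.

\smallskip
\textit{An energy inequality.}
Fix $\bo^*=\col(\bx^*,\lambda^*)\in\zer(T)$. Choose
\begin{equation*}
\rho\in[\tfrac12,1+\tfrac{\tau\eta}4],\qquad\mu:=\tau\eta+2(\rho^{-1}-1),
\end{equation*}
with $\rho<1$ if $\eta=0$. Then \eqref{eq:par} holds and $\tau\eta/2\le\mu\le3$. Define $y$, $\varphi$ by \eqref{eq:seq}. Likewise, let
\begin{equation*}
w_k:=\rho^k(\bo^k-\bo^*),\qquad z_k:=\rho^k(\xi^k+\mc A(\bo^*))
\end{equation*}
for $k\ge1$, and $w_k=z_k=0$ otherwise. Suppose that $w$ is square summable, which is the case if $\rho<1$. By \eqref{eq:incl}, for $k\neq1$,
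\begin{equation*}
\rho^{-1}z_k=-\col(\varphi_{k-1},0)-\Phi(\rho^{-1}w_k-w_{k-1}).
\end{equation*}
For $k=1$, the right-hand side has the additional term
\begin{equation*}
g:=\Phi(\bo^0-\bo^*)-\mc A(\bo^0)+\mc A(\bo^*).
\end{equation*}
Since $-\mc A(\bo^*)\in\mc B(\bo^*)$, Lemma \ref{lem:pos} applied to $\mc B$ gives $\ip z{\oH w}\ge0$. The self-adjoint part of $\rho^{-1}-\oS^{-1}$ is $\frac12(\oK-\tau\eta)$. Therefore,
\begin{equation*}
\mc D+\ip\varphi{\oH\oD y}+\tfrac12\ip{\Phi w}{(\oK-\tau\eta)\oH w}\le\ip g{(\oH w)_1}.
\end{equation*}
Lemma \ref{lem:pos} applied to $F-\eta\,\Id$ gives $\mc D\ge\eta\ip y{\oH y}$. With Lemma \ref{lem:key} and $10^6L\le1/\tau$, we arrive at
\begin{multline}\label{eq:energy}
\tfrac\eta2\ip y{\oH y}+\tfrac12\ip{\Phi w}{(\oK-\tau\eta)\oH w}-\tfrac1{8\tau}\mc E\\
\le\ip g{(\oH w)_1}.
\end{multline}

The kernel of $\oP_t^2$ is nonnegative, with sum at most one. So \eqref{eq:int} gives $\sum_{j\ne0}|\oH(j)|\le\oH(0)\le\sqrt7$. Since $(\bo^k)$ is bounded, the right-hand side of \eqref{eq:energy} is bounded by a constant $\bar C$, uniformly over $\rho\in[\frac12,1)$.

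\smallskip
\textit{Statement (i).}
We may take $\eta=0$. By \eqref{eq:schur}, $\mc E/\tau\le\ip{\Phi w}{\oH^3w}$, so \eqref{eq:energy} yields $\frac38\ip{\Phi w}{\oH^3w}\le\bar C$. Moreover, $\oH^3\succeq\frac12(\oD^*\oD)^2$. Letting $\rho\uparrow1$, Fatou's lemma gives
\begin{equation*}\textstyle
\sum_{k\ge2}\norm{\bo^{k+1}-2\bo^k+\bo^{k-1}}^2<\infty .
\end{equation*}
Thus, for every fixed $j\ge1$,
\begin{equation*}
j(\bo^{k+1}-\bo^k)-(\bo^{k+j}-\bo^k)\to0\quad\text{as }k\to\infty .
\end{equation*}
Since $(\bo^k)$ is bounded and $j$ is arbitrary, $\bo^{k+1}-\bo^k\to0$. The update is continuous, so every cluster point is a fixed point, that is, a zero of $T$.

\smallskip
\textit{Statement (ii).}
By (i), we can choose $\bo^*$ to be a cluster point. For $\rho<1$, we have $(\oK-\tau\eta)\oH\succeq0$. Then \eqref{eq:schur} and \eqref{eq:energy} give
\begin{equation}\label{eq:E}
\tfrac3{8\tau}\,\mc E\le\ip g{(\oH w)_1}.
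\end{equation}
As $\mc E\ge\mu^{3/2}\norm y^2$ and $\mu\ge\tau\eta$, letting $\rho\uparrow1$ shows that $\sum_k\norm{\bx^k-\bx^*}^2<\infty$. By \eqref{eq:incl} and the monotonicity of $\mc B$,
\begin{multline*}
\norm{\bo^{k+1}-\bo^*}_\Phi^2\le\norm{\bo^k-\bo^*}_\Phi^2\\
+2\ell\,\norm{\bx^k-\bx^*}\,\norm{\bx^{k+1}-\bx^*}.
\end{multline*}
The last term is summable, so $\norm{\bo^k-\bo^*}_\Phi$ converges. Its limit is zero, because $\bo^*$ is a cluster point.

\smallskip
\textit{Statement (iii).}
Now $\Phi=I/\alpha$, $\tau=\alpha$ and $w=y$, and \eqref{eq:incl} holds for any compact convex $\bO$. Inequality \eqref{eq:energy} coincides with \eqref{eq:E} for every $\rho\in[\frac12,1+\frac{\alpha\eta}4]$ such that $y$ is square summable. We have
\begin{equation*}
\alpha\norm g\le\tfrac98\norm{\bx^0-\bx^*},\qquad\norm{(\oH y)_1}^2\le\mu^{-1/2}\mc E .
\end{equation*}
Hence $\sqrt{\mc E}\le3\mu^{-1/4}\norm{\bx^0-\bx^*}$, and
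\begin{equation}\label{eq:rate}
\norm y\le\mu^{-3/4}\sqrt{\mc E}\le B\norm{\bx^0-\bx^*},\qquad B:=\tfrac6{\alpha\eta}.
\end{equation}

It remains to prove square summability at $\rho=1+\alpha\eta/4$. Suppose that it holds at some $\rho$ in the above interval, and let $\Sigma_j:=\sum_{k\ge j}\rho^{2k}\norm{\bx^k-\bx^*}^2$. Applying \eqref{eq:rate} to the trajectory started at $\bx^j$ gives $\Sigma_{j+1}\le B^2(\Sigma_j-\Sigma_{j+1})$. Thus $\Sigma_j\le(1+B^{-2})^{-j}\Sigma_0$, and square summability holds for all weights smaller than $\rho\sqrt{1+B^{-2}}$. Starting from $\rho=\frac12$, finitely many such steps reach $1+\alpha\eta/4$. For this value, \eqref{eq:rate} implies the claim. \hfill$\blacksquare$

\smallskip
\begin{remark}[Size of the constant]
The factor $10^{-6}$ comes from the treatment of the nonlinearity. Suppose that $F$ is affine. At frequency $\theta$, let $\zeta$ be the Rayleigh quotient of $\nabla F$ at the Fourier transform of $y$, and $s:=2-2\cos\theta$. Then
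\begin{equation*}
\tfrac s2\,\mathrm{Re}\,\zeta+|\sin\theta\;\mathrm{Im}\,\zeta|\le\tfrac12\mathrm{Re}\,\zeta+\tfrac12Ls .
\end{equation*}
By Parseval's identity, \eqref{eq:key} holds with $\frac12$ in place of $10^6/8$. So Theorem \ref{th:conv} holds for affine $F$ whenever $\tau(\ell+\chi)\le1/8$. \hfill$\square$
\end{remark}

\section{Conclusion}
A scalar aggregate limits how fast a monotone pseudo-gradient can rotate without dissipating, and the limit tightens as the population grows. As a result, the critical step of the preconditioned forward-backward algorithm has order $\min\{1/\ell,N\eta/\ell^2\}$. For a general strongly monotone mapping, the critical projected-gradient step has order $1/(\ell+\chi)$. We have not determined the best constants, whether monotonicity on $\bO$ alone suffices, or whether the whole sequence converges in merely monotone games.

\end{document}
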